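\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Algorithm}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ph}{\varphi}
\newcommand{\ox}{\bar{x}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\fb}{f_{\rm best}}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}

\title{\bf A Near-Optimal Globalized Newton-Type Method\\ for Strongly Quasiconvex Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract.} Phat and Tran recently proved that a family of line-search Newton methods converges globally, with a quadratic local rate, on strongly quasiconvex functions. Their theorem does not bound the work done before the quadratic phase. We determine the optimal order of this work up to logarithmic factors. Let $\alpha$ be the modulus of strong quasiconvexity, $M$ the Lipschitz constant of the Hessian, and $R$ a bound on the initial distance to the minimizer. We construct a randomized member of the same family that comes within distance $\varepsilon$ of the minimizer after
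$$
\tO\big((MR/\alpha)^{10/27}\big)+O\big(\log\log(4+\alpha/(M\varepsilon))\big)
$$
second-order oracle calls in expectation, independently of the dimension. We also prove that no method, deterministic or randomized, achieves a smaller exponent than $10/27$. In particular, strongly quasiconvex problems are polynomially harder for Newton-type methods than strongly convex ones, for which the exponent is $2/7$.}

\section{Introduction}

Newton's method for the unconstrained problem
\begin{equation}\label{problem}
\text{minimize}\quad \ph(x)\quad\text{subject to } x\in\R^n
\end{equation}
converges quadratically near a minimizer $\ox$ at which the Hessian is positive definite and locally Lipschitz. The cost of reaching that neighborhood depends on the global shape of $\ph$. Suppose that $\nabla^2\ph$ is $M$-Lipschitz and $\|x^0-\ox\|\le R$. If $\ph$ is strongly convex with modulus $\alpha$, this cost is governed by the number
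$$
Q:=MR/\alpha .
$$
Restarting the accelerated method of Monteiro and Svaiter \cite{MS} takes about $Q^{2/7}$ steps, and Arjevani, Shamir and Shiff \cite{ASS} showed that the exponent $2/7$ is optimal. See \cite{CHJJS,KG} for the removal of logarithmic factors and \cite{Agafonov,Doikov} for recent developments. All of these results use convexity.

\medskip
A much larger class goes back to Polyak \cite{Polyak}. The function $\ph$ is {\em strongly quasiconvex} with modulus $\alpha>0$ if
\begin{equation}\label{sqc}
\ph\big((1-t)x+ty\big)\le\max\{\ph(x),\ph(y)\}-\alpha t(1-t)\|x-y\|^2\quad\text{for all } x,y\in\R^n,\ t\in[0,1].
\end{equation}
Proximal and gradient methods for this class are studied in \cite{Lara,LMV} and surveyed in \cite{GLM}. The published dimension-free bounds known to us, including the one obtained by restarting Nesterov's normalized gradient method \cite{N84}, grow at least linearly in $L/\alpha$, where $L$ is a Lipschitz constant of the gradient. On a ball of radius $R$, this ratio can be of order $Q$ even when $\nabla^2\ph(\ox)$ is perfectly conditioned. Newton-type methods have also been analyzed under the Polyak--\L ojasiewicz inequality \cite{Alphonse,NP,Zeng}, but the constant in that inequality is not controlled by $\alpha$ alone.

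\medskip
The closest work is that of Phat and Tran \cite{PT}. Each iteration of their framework first selects a point $\hat x^k$ with $\ph(\hat x^k)\le\ph(x^k)$, called the {\em approximate step}. It then takes a Newton step or a gradient step from $\hat x^k$ with an Armijo line search. For strongly quasiconvex functions, and under conditions on $\hat x^k$, \cite[Theorem~5.2]{PT} gives convergence from every starting point and a quadratic local rate. It does not estimate when that rate sets in.

\medskip
We strengthen this theorem to a global complexity bound with the best possible exponent. Our contributions are the following.
\begin{itemize}
\item We design an approximate step with which the framework of \cite{PT} enters its quadratic phase after $\tO(Q^{10/27})$ oracle calls in expectation (Theorem~\ref{main}). The size of the Hessian affects the bound only through logarithms. We know of no published dimension-free bound for this class that is sublinear in $Q$.
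\item We prove a matching lower bound for all randomized methods (Theorem~\ref{lower}). It raises the exponent $2/7\approx0.286$, inherited from the convex case, to $10/27\approx0.370$.
\end{itemize}
The upper bound rests on a search for chords of a sublevel set. Each search either lowers the objective by a prescribed amount or shows that the sublevel sets shrink by a definite amount, and the second outcome can occur only rarely. The lower bound uses the logarithm of a convex function that hides many hard convex problems at geometrically decreasing heights.

\medskip
Section~\ref{sec:scheme} presents the method and two auxiliary results. Section~\ref{sec:loc} constructs the approximate step. The upper and lower bounds are proved in Sections~\ref{sec:main} and~\ref{sec:lower}, and Section~\ref{sec:end} lists open questions.

\section{General Scheme and Auxiliary Results}\label{sec:scheme}

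Throughout, $\|\cdot\|$ is the Euclidean norm or the operator norm it induces. Given $x^0\in\R^n$, let $\mathcal F(\alpha,M,R)$ be the class of $\mathcal C^2$-smooth functions that satisfy \eqref{sqc}, have an $M$-Lipschitz Hessian, and have a minimizer $\ox$ with $\|x^0-\ox\|\le R$. Increasing $M$ if necessary, we assume that $Q\ge1$. Put
$$
\kappa:=2+Q+\|\nabla^2\ph(x^0)\|/\alpha,\qquad\text{so that}\qquad \|\nabla^2\ph(\ox)\|\le\alpha\kappa .
$$
The symbol $O(\cdot)$ hides absolute constants, and $\tO(\cdot)$ also hides an absolute power of $\log\kappa$. An {\em oracle call} returns the value, the gradient and the Hessian at one point. We often use the Taylor estimates
\begin{equation}\label{taylor}
\begin{aligned}
\big|\ph(x+s)-\ph(x)-\ip{\nabla\ph(x),s}-\tfrac12\ip{\nabla^2\ph(x)s,s}\big|&\le\tfrac M6\|s\|^3,\\
\|\nabla\ph(x+s)-\nabla\ph(x)-\nabla^2\ph(x)s\|&\le\tfrac M2\|s\|^2 .
\end{aligned}
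\end{equation}

The next facts are known; see \cite{LMV,VNC} and \cite[Proposition~5.1]{PT}. We prove them in the form needed below.

\begin{Proposition}[\bf first-order description of strong quasiconvexity]\label{char}
Let $\ph$ be $\mathcal C^2$-smooth. If \eqref{sqc} holds, then
\begin{equation}\label{first}
\ph(u)\le\ph(x)\ \Longrightarrow\ \ip{\nabla\ph(x),x-u}\ge\alpha\|x-u\|^2,
\end{equation}
and a minimizer $\ox$ satisfies
\begin{equation}\label{growth}
\nabla^2\ph(\ox)\succeq2\alpha I,\qquad \ph(x)\ge\ph(\ox)+\tfrac\alpha2\|x-\ox\|^2\quad\text{for all } x\in\R^n.
\end{equation}
Conversely, \eqref{first} implies \eqref{sqc} with modulus $\alpha/4$.
\end{Proposition}

\begin{proof}
Letting $t\downarrow0$ in \eqref{sqc} with $y=u$ gives \eqref{first}. Integrating \eqref{first} with $u=\ox$ along $[\ox,x]$ gives the growth estimate. The Hessian estimate follows from \eqref{sqc} with $t=1/2$ at the points $\ox\pm s$ as $s\to0$.

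Now assume \eqref{first}, fix $x\ne y$, and put $h(t):=\ph(x+t(y-x))$ and $a:=\alpha\|x-y\|^2$. Then $h(s)\le h(t)$ implies $h'(t)(t-s)\ge a(t-s)^2$. Hence $h$ decreases to the left of its minimizer $t_0$ on $[0,1]$ and increases to the right of it. By symmetry we may consider $t\ge t_0$, and then $h(1)-h(t)\ge a(1-t)^2/2$. If $h(t/2)\le h(t)$, then $h'\ge at/2$ on $[t,1]$, so $h(1)-h(t)\ge at(1-t)/2$. Otherwise $t/2<t_0$ and $h'\le-at/2$ on $[0,t/2]$, so $h(0)-h(t)\ge at^2/4$. Since $\max\{t^2,(1-t)^2\}\ge t(1-t)$, the assertion follows in both cases.
\end{proof}

Here is the method. Its first step calls a localization procedure, built in Section~\ref{sec:loc}, which halves the radius of a ball known to contain $\ox$.

\begin{Algorithm}[\bf Newton method with localization]\label{outer}
Set $c^0:=x^0$ and $R_k:=2^{-k}R$. Let $k_0$ be the least integer with $\sqrt{2\kappa}\,R_{k_0}\le\alpha/(2M)$. For $k=0,1,\ldots$ perform the following steps.

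\smallskip\noindent{\bf Step 1.} If $1\le k\le k_0$, compute from $c^{k-1}$ a point $c^k$ with $\|c^k-\ox\|\le R_k$, and let $\hat x^k$ be whichever of $x^k$ and $c^k$ has the smaller value. For other $k$, set $\hat x^k:=x^k$. Stop if $\nabla\ph(\hat x^k)=0$.

\smallskip\noindent{\bf Step 2.} If $\nabla^2\ph(\hat x^k)\succeq\alpha I$, set $d^k:=-\nabla^2\ph(\hat x^k)^{-1}\nabla\ph(\hat x^k)$. Otherwise set $d^k:=-\alpha^{-1}\nabla\ph(\hat x^k)$.

\smallskip\noindent{\bf Step 3.} Set $x^{k+1}:=\hat x^k+\tau_kd^k$, where $\tau_k$ is the largest $\tau\in\{1,\frac12,\frac14,\ldots\}$ such that
$$
\ph(\hat x^k+\tau d^k)\le\ph(\hat x^k)+\tfrac14\tau\ip{\nabla\ph(\hat x^k),d^k}.
$$
\end{Algorithm}

This is \cite[Algorithm~1]{PT} applied to $\ph/\alpha$, with $\zeta=1$, $\sigma=1/4$, $\beta=1/2$ and a particular approximate step.

The basic tool of the localization procedure is the next lemma, which requires no form of convexity. Bisection between a current point and an auxiliary point is familiar from acceleration \cite{HSS,MS}. Testing for negative curvature before solving a proximal subproblem is an idea from \cite{CDHS18}. The words ``serious'' and ``null'' are borrowed from bundle methods.

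\begin{Lemma}[\bf serious and null steps]\label{step}
Let $F\colon\R^d\to\R$ have an $H$-Lipschitz Hessian and let $\delta>0$. Given a base point $x$ and a target point $v$, one can find an evaluated point $y$ satisfying one of the following alternatives:
\begin{itemize}
\item[\bf(i)] (serious step) $F(y)\le F(x)-\delta$;
\item[\bf(ii)] (null step) $F(y)\le F(x)$, $\ \|\nabla F(y)\|\le9H^{1/3}\delta^{2/3}$, and $\ip{\nabla F(y),y-v}\le\delta$.
\end{itemize}
This takes $O\big(\log^2(2+(H/\delta)^{1/3}\|v-x\|)\big)$ evaluations of $F$, $\nabla F$ and $\nabla^2F$.
\end{Lemma}

\begin{proof}
After rescaling and adding a constant, we have $H=\delta=1$ and $F(x)=0$. We stop with (i) as soon as an evaluated point has value at most $-1$. Assume that this never happens.

For a function $\Phi$ with $1$-Lipschitz Hessian, let $T_\Phi(y):=y+s$ be the cubic Newton step \cite{NP}, where $s$ globally minimizes $\ip{\nabla\Phi(y),s}+\frac12\ip{\nabla^2\Phi(y)s,s}+\frac16\|s\|^3$. Then $\nabla\Phi(y)+\nabla^2\Phi(y)s+\frac12\|s\|s=0$. Together with \eqref{taylor}, this gives
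\begin{equation}\label{cubic}
\Phi(y+s)\le\min_u\big\{\Phi(u)+\tfrac13\|u-y\|^3\big\},\qquad\|\nabla\Phi(y+s)\|\le\|s\|^2 .
\end{equation}
Moreover, $8\|s\|\le\|\nabla\Phi(y)\|$ whenever $\nabla^2\Phi(y)\succeq8I$.

Put $D:=\max\{1,\|v-x\|\}$, let $\theta$ be the largest power of two not exceeding $1/(32D^2)$, and write $\eta:=\theta/8=2^{-i}$. To {\em probe} a point $z$, set $F_z:=F+8\|\cdot-z\|^2$ and $y_0:=z$, compute $y_{j+1}:=T_{F_z}(y_j)$ for $0\le j<i$, and also evaluate $F$ at $T_F(y_1)$. Call $z$ {\em accepted} if $F_z(y_1)\le1$ and $F_z(y_i)\le0$. The values $F_z(y_j)$ do not increase, so $x$ is accepted.

\medskip\noindent{\bf Claim.} {\em If $F_z(y_1)\le1$, then $\|y_i-z\|\le1/2$, $\|\nabla F_z(y_i)\|\le\eta$, and $F_z(y_i)\le F_z(u)+2\eta$ whenever $\|u-z\|\le1$.}

\medskip
For $j\ge1$ we have $F_z(y_j)\le1$ and $F(y_j)>-1$, so $\|y_j-z\|\le1/2$. Let $\mu$ be the least eigenvalue of $\nabla^2F(y_1)$. Testing the cubic model of $F$ at a unit eigenvector of the appropriate sign gives $-1<F(T_F(y_1))\le1+\mu/2+1/6$, and thus $\mu>-5$. Consequently $\nabla^2F_z\succeq8I$ on the closed unit ball around $z$. The numbers $\gamma_j:=\|\nabla F_z(y_j)\|$ therefore satisfy $\gamma_1\le1/4$ and $\gamma_{j+1}\le(\gamma_j/8)^2$, which yields $\gamma_i\le\eta$. The last assertion follows from the convexity of $F_z$ on that ball.

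\medskip
For an accepted $z$, the point $y:=y_i$ satisfies
\begin{equation}\label{prox}
F(y)\le0,\qquad\|\nabla F(y)-16(z-y)\|\le\eta,\qquad\|\nabla F(y)\|\le9 .
\end{equation}
If $v$ is accepted, then \eqref{prox} with $z=v$ gives (ii). Otherwise, bisection on $[x,v]$ produces an accepted point $z$ and a rejected point $z'=z+\theta(v-x)$. Let $y$ be the point obtained from $z$, and note that $\|y-z'\|\le1$. If $F_{z'}(y)\le-2\eta$, then \eqref{cubic} and the Claim would show that $z'$ is accepted. Hence
$$
-2\eta<F_{z'}(y)-F_z(y)\le\theta\ip{16(z-y),v-x}+8\theta^2D^2,
$$
and so $\ip{16(z-y),v-x}\ge-1/2$. Since $v-z=t(v-x)$ for some $t\in[0,1]$, we obtain
$$
\ip{16(z-y),v-y}=t\ip{16(z-y),v-x}+16\|z-y\|^2\ge-1/2 .
$$
As $\eta\|v-y\|\le1/2$, assertion (ii) follows from \eqref{prox}. There are $O(\log(2D))$ probes, each using $O(\log(2D))$ evaluations.
\end{proof}

\section{Localization under Strong Quasiconvexity}\label{sec:loc}

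To implement Step~1 of Algorithm~\ref{outer}, we pass to the function $f(u):=\ph(c^{k-1}+R_{k-1}u)/(\alpha R_{k-1}^2)$. In this section $\ox$ denotes the minimizer of $f$, and $f^*:=f(\ox)$. Thus $f$ is strongly quasiconvex with modulus $1$, its Hessian is $Q$-Lipschitz, $\|\ox\|\le1$, and $\|\nabla^2f(\ox)\|\le\kappa$. We seek a point within distance $1/2$ of $\ox$. The parameters are
\begin{equation}\label{par}
\begin{gathered}
\delta:=\tfrac18Q^{-2/9},\qquad G:=9Q^{1/3}\delta^{2/3}=\tfrac94Q^{5/27},\qquad N:=\lceil64G^2\rceil,\qquad W:=N^{-1/2},\\
w:=Q^{-1/3},\qquad J:=\lceil\log_2\kappa\rceil,\qquad B:=4W+Jw .
\end{gathered}
\end{equation}
Observe that $W\le1/18$, $N=O(Q^{10/27})$, $B/W=\tO(1)$ and $B/w=\tO(Q^{4/27})$.

We start with $N$ steps of the normalized gradient method \cite{N84}:
\begin{equation}\label{ngd}
a^0:=0,\qquad e^i:=\nabla f(a^i)/\|\nabla f(a^i)\|,\qquad a^{i+1}:=a^i-We^i\qquad(0\le i<N).
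\end{equation}
If a gradient vanishes, then $\ox$ has been found by \eqref{first}. Otherwise we draw an {\em anchor} $(a,e)$ uniformly from the $N$ pairs $(a^i,e^i)$ and define
$$
\psi(u):=\ip{e,a-u}+W\|u-a\|^2 .
$$
Call the anchor {\em good} if $\psi(\ox)\le4W$.

\begin{Lemma}[\bf choice of the anchor]\label{anchor}
We have $\|a-\ox\|^2\le2$ and $f(a)\le f^*+2\kappa$. The anchor is good with probability at least $1/2$.
\end{Lemma}

\begin{proof}
The numbers $h_i:=\ip{e^i,a^i-\ox}$ are nonnegative by \eqref{first}, and
$$
\|a^{i+1}-\ox\|^2=\|a^i-\ox\|^2-2Wh_i+W^2 .
$$
Summation gives $\|a^i-\ox\|^2\le2$ and $\sum_ih_i\le1/W=NW$. Thus $h_i\le2W$ for at least half of the indices, and these give good anchors. The bound on $f(a)$ follows from \eqref{taylor} at $\ox$.
\end{proof}

At any moment, let $\fb$ be the least value of $f$ evaluated so far, and let
$$
P:=\{u\in\R^n\mid\ip{\nabla f(z),u-z}\le0\ \text{ for every point $z$ evaluated so far}\}.
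$$
The polyhedron $P$ shrinks with time. By \eqref{first}, it always contains $\{f\le\fb\}$. Since $a$ has been evaluated, we have $\psi(u)\ge W\|u-a\|^2$ on $P$. We will minimize $\psi$ over polyhedra derived from $P$, in the spirit of Haugazeau's method \cite{Haug} and of level methods \cite{LNN}.

Put $\omega(\xi):=\log(1+\xi_+^4)$, where $\xi_+:=\max\{\xi,0\}$. Given a level $\ell$, numbers $\lambda\ge2$ and $s>0$, and a point $v$ with $0\le\psi(v)\le B$, define a merit function on $\R^n\times\R$ by
\begin{equation}\label{merit}
F_v(y,\tau):=\frac{f(y+\tau e)+f(y-\tau e)-2\ell}{\lambda}+\omega\Big(\frac{\psi(y)-\psi(v)}{w/4}\Big)+2\Big(\frac\tau s-1\Big)^2 .
\end{equation}
Its Hessian is Lipschitz with constant $H:=C(1+B)^{3/2}Q=\tO(Q)$ for an absolute constant $C$. Indeed, the first term contributes $O(Q)$, and the last term is quadratic. The middle term vanishes unless the argument $\xi$ of $\omega$ is positive. In that case
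$$
\|\nabla\psi(y)\|^2=1+4W\psi(y)\le(1+B)(1+\xi),\qquad\nabla^2\psi=2WI,\qquad|\omega^{(i)}(\xi)|=O\big((1+\xi)^{-i}\big)\quad(i=2,3).
$$
The third derivative of the middle term is therefore $O((1+B)^{3/2}w^{-3})$, and $w^{-3}=Q$.

\begin{Algorithm}[\bf chord search]\label{chord}
The input is an evaluated point $x$ with $\ell:=f(x)\le f(a)$, together with $\lambda$ and $s$. Set $\mathbf z:=(x,0)$ and repeat the following steps.

\smallskip\noindent{\bf Step 1.} Stop if $\fb\le\ell-\lambda$. Let $v$ minimize $\psi$ over $\{u\mid u+se\in P,\ u-se\in P\}$. Stop if this set is empty or $\psi(v)>B$.

\smallskip\noindent{\bf Step 2.} Apply Lemma~\ref{step} to $F_v$ with base $\mathbf z$ and target $(v,s)$. Call the result $(y,\tau)$.

\smallskip\noindent{\bf Step 3.} After a serious step, set $\mathbf z:=(y,\tau)$. After a null step for which
\begin{equation}\label{found}
\psi(y)\le\psi(v)+w/4\quad\text{and}\quad|\tau-s|\le s/2,
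\end{equation}
evaluate $f(y)$ and stop.
\end{Algorithm}

\begin{Algorithm}[\bf one localization trial]\label{trial}
Run \eqref{ngd}, draw the anchor, and set $p:=0$. Then repeat the following {\em round}.

\smallskip\noindent{\bf Step 1.} Let $x$ be a best evaluated point and set $\ell:=f(x)$. Run Algorithm~\ref{chord} from this $x$ for every power of two $\lambda\in[2,4\kappa]$ and every $s\in\{2^{-j}w\mid0\le j\le J\}$.

\smallskip\noindent{\bf Step 2.} While $\fb>\ell-1$, apply Lemma~\ref{step} to $f$, with $H=Q$, a currently best point as the base, and target $p$. After a null step, store its result $y$ and replace $p$ by $p-(W/G)\nabla f(y)$. As soon as $N$ points have been stored in total, end the trial and return their mean.
\end{Algorithm}

\begin{Lemma}[\bf correctness]\label{correct}
For every anchor, a point returned by Algorithm~\ref{trial} lies within distance $1/2$ of $\ox$.
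\end{Lemma}

\begin{proof}
Let $y^i$ be the stored points, $p^i$ the corresponding targets, and $g^i:=\nabla f(y^i)$. Since $\|g^i\|\le G$, we have
$$
\|p^{i+1}-\ox\|^2\le\|p^i-\ox\|^2-2(W/G)\ip{g^i,p^i-\ox}+W^2 .
$$
Summation gives the usual regret bound $\sum_i\ip{g^i,p^i-\ox}\le G\sqrt N$; cf.\ \cite{Zink}. By \eqref{first} and Lemma~\ref{step}(ii),
$$
\frac1N\sum_i\|y^i-\ox\|^2\le\frac1N\sum_i\ip{g^i,y^i-\ox}\le\delta+\frac G{\sqrt N}\le\frac14 .
$$
It remains to use the convexity of $\|\cdot\|^2$.
\end{proof}

Step~2 alone could need one round for each unit of the gap $f(a)-f^*$. The purpose of the chord searches is to reduce the number of rounds to $\tO(Q^{4/27})$. We first bound their cost.

If $f(x)\le f(a)$, then $\|x-\ox\|\le2\sqrt\kappa$ by \eqref{growth}, and hence $\psi(x)=O(\kappa)$. So there is an integer $A=O(\log\kappa)$ such that $F_v(x,0)\le A$ at the start of every search. For fixed $s$, the number $\psi(v)$ never decreases during a trial. In particular, updating $v$ within a search can only decrease the function $F_v$. Every result $(y,\tau)$ of Step~2 of Algorithm~\ref{chord} therefore satisfies $F_v(y,\tau)\le A$. If $\fb>\ell-\lambda$ still holds after that step, then \eqref{merit} gives
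\begin{equation}\label{range}
F_v(y,\tau)>-2\quad\text{and}\quad\ell-\lambda<f(y\pm\tau e)\le\ell+(A+1)\lambda .
\end{equation}

\begin{Lemma}[\bf cost of the chord searches]\label{cost}
Disregard the last application of Lemma~\ref{step} in each search. Then each search makes $\tO(Q^{2/9})$ serious steps, and all searches of a trial together make $\tO(Q^{10/27})$ null steps. In particular, every search terminates.
\end{Lemma}

\begin{proof}
A serious step lowers $F_v(\mathbf z)$ by at least $\delta$. By \eqref{range}, a search has at most $(A+2)/\delta$ such steps before its last one.

Consider a null step with result $\mathbf y=(y,\tau)$ after which the search continues. Then \eqref{found} fails, and the next minimizer $v'$ exists and satisfies $\psi(v')\le B$. Put $G':=9H^{1/3}\delta^{2/3}=\tO(Q^{5/27})$. We show that
\begin{equation}\label{rise}
\psi(v')-\psi(v)\ge\min\big\{w/8,\ W/(4G'^2)\big\}.
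\end{equation}
Suppose that $\psi(v')-\psi(v)<w/8$, and let $\xi:=4(\psi(y)-\psi(v))/w$. The points $y\pm\tau e$ have been evaluated and $v'\pm se\in P$, so
$$
\ip{\nabla f(y\pm\tau e),(y\pm\tau e)-(v'\pm se)}\ge0 .
$$
Combining this with the convexity of $\psi$ and with $\omega'\ge0$, we get
$$
\ip{\nabla F_v(\mathbf y),\mathbf y-(v',s)}\ge\omega'(\xi)\big(\xi-\tfrac12\big)+4\Big(\frac\tau s-1\Big)^2 .
$$
The first term on the right is always at least $-1/4$, and it is at least $1$ when $\xi\ge1$. The second term is at least $1$ when $|\tau-s|\ge s/2$. Since \eqref{found} fails, their sum is at least $3/4$. On the other hand, $\ip{\nabla F_v(\mathbf y),\mathbf y-(v,s)}\le\delta\le1/8$ and $\|\nabla F_v(\mathbf y)\|\le G'$. It follows that $\|v'-v\|\ge1/(2G')$. The point $v'$ belongs to the convex set on which $v$ minimizes $\psi$, whence $\psi(v')\ge\psi(v)+W\|v'-v\|^2$. This proves \eqref{rise}.

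For each of the $J+1$ values of $s$, the increments \eqref{rise} add up to at most $B$ over the whole trial. Their number is therefore at most
$$
(J+1)\big(8B/w+4G'^2B/W\big)=\tO(Q^{10/27}).\qedhere
$$
\end{proof}

To count the rounds, we use the nonincreasing function
$$
V(\ell):=\min\big\{\psi(u)+jw\ \big|\ u\in\R^n,\ j\in\{0,\ldots,J\},\ f(u+2^{-j}we)\le\ell,\ f(u-2^{-j}we)\le\ell\big\}.
$$
A small value of $V(\ell)$ means that $\{f\le\ell\}$ contains a chord parallel to $e$ that lies close to the supporting hyperplane at $a$ and is not too short. The minimum is attained whenever an admissible pair exists, because the sublevel sets are compact. If $\ell\le f(a)$, then $\ip{e,a-u}\ge0$ for every admissible $u$. By \eqref{taylor}, the pair $(\ox,J)$ is admissible when $\ell\ge f^*+1$. For a good anchor we thus have
\begin{equation}\label{Vrange}
0\le V(\ell)\le B\quad\text{for all }\ell\in[f^*+1,f(a)].
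\end{equation}

\begin{Lemma}[\bf descent or shrinkage]\label{shrink}
Let the anchor be good and put $A':=32(A+2)$. Suppose that a round starts at level $\ell$ and ends with $\fb>\ell-\lambda$, where $\lambda\in[2,4\kappa]$ is a power of two. If
\begin{equation}\label{window}
[\ell-\lambda,\ \ell+A'\lambda]\subset[f^*+1,\ f(a)],
\end{equation}
then $V(\ell+A'\lambda)\le V(\ell-\lambda)-w/4$.
\end{Lemma}

\begin{proof}
Let $(u,j)$ attain $V(\ell-\lambda)$, and consider the search of this round with parameters $\lambda$ and $s=2^{-j}w$. Since $\fb>\ell-\lambda$, both points $u\pm se$ remain in $P$. Hence $v$ always exists and $\psi(v)\le\psi(u)\le B$. The search must therefore stop in its Step~3, with
\begin{equation}\label{near}
\psi(y)\le\psi(u)+w/4\quad\text{and}\quad s/2\le\tau\le3s/2 .
\end{equation}

Put $h(t):=f(y+te)-\ell$. By \eqref{range}, we have $|h(\pm\tau)|\le(A+1)\lambda$. The same bound holds at $0$, from above by quasiconvexity and from below because $y$ was evaluated. On $[-2s,2s]$, the function $h$ differs from its quadratic Taylor polynomial at $0$ by at most $Q(2w)^3/6\le\lambda$. By Lagrange's formula, a quadratic bounded in absolute value by $1$ at $0$ and $\pm\tau$ is bounded by $31$ on $[-4\tau,4\tau]$. Since $2s\le4\tau$, we conclude that
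\begin{equation}\label{long}
f(y+te)\le\ell+31(A+2)\lambda+\lambda\le\ell+A'\lambda\quad\text{for all }|t|\le2s .
\end{equation}

If $j\ge1$, then \eqref{long} shows that $(y,j-1)$ is admissible at level $\ell+A'\lambda$. By \eqref{near}, its cost is at most $V(\ell-\lambda)-3w/4$.

If $j=0$, then $s=w$, and \eqref{long} shows that $(y+we,0)$ is admissible at that level. Moreover $f(y)\le f(a)$, so $\ip{e,y-a}\le0$. Therefore
$$
\psi(y+we)=\psi(y)-w+2Ww\ip{e,y-a}+Ww^2\le\psi(y)-w/2\le V(\ell-\lambda)-w/4.\qedhere
$$
\end{proof}

\begin{Theorem}[\bf cost of localization]\label{local}
There is an absolute constant $C$ such that a trial with a good anchor returns a point within $T:=CQ^{10/27}(\log\kappa)^C$ oracle calls.
\end{Theorem}

\begin{proof}
We first count the rounds. A completed round lowers $\fb$ by at least $1$ and at most $2\kappa$. Say that it has {\em type} $\lambda$ if the decrease lies in $[\lambda/2,\lambda)$, where $\lambda\in[2,4\kappa]$ is a power of two.

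Fix $\lambda$. The starting levels of the rounds of type $\lambda$ lie in $[f^*,f(a)]$ and are at least $\lambda/2$ apart. Thus at most $2A'+5$ of these rounds violate \eqref{window}. The intervals $[\ell-\lambda,\ell+A'\lambda]$ of the remaining rounds can be divided into $2A'+2$ families, each with pairwise disjoint interiors. By Lemma~\ref{shrink}, \eqref{Vrange} and the monotonicity of $V$, each family has at most $4B/w$ members. Summing over the $O(\log\kappa)$ types and adding the final round, we find that there are $\tO(Q^{4/27})$ rounds.

Each round contains $\tO(1)$ chord searches and at most $\lceil1/\delta\rceil$ serious steps in its Step~2. Over the whole trial, Step~2 makes at most $N$ null steps. By Lemma~\ref{cost}, the number of applications of Lemma~\ref{step} is therefore
$$
\tO\big(Q^{4/27}\cdot Q^{2/9}+Q^{10/27}\big)=\tO(Q^{10/27}).
$$
All base points have norm at most $\kappa^{O(1)}$ by \eqref{growth} and \eqref{range}. So do all targets, because $\|v-a\|^2\le B/W$ and $\|p\|\le\sqrt N$. Since also $H/\delta\le\kappa^{O(1)}$, each application uses $\tO(1)$ oracle calls. Adding the $N$ calls in \eqref{ngd} finishes the proof.
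\end{proof}

The {\em localization procedure} runs independent trials, cutting each one off after $T$ calls, until a trial returns a point. By Lemma~\ref{anchor} and Theorem~\ref{local}, it uses at most $2T$ calls in expectation. By Lemma~\ref{correct}, its answer is always correct.

\section{Global Complexity and Local Quadratic Convergence}\label{sec:main}

We can now prove the main result.

\begin{Theorem}[\bf complexity under strong quasiconvexity]\label{main}
Let $\ph\in\mathcal F(\alpha,M,R)$. With probability one, Algorithm~\ref{outer} either stops at $\ox$ or generates a sequence that converges to $\ox$ with decreasing function values. Moreover, the following hold.
\begin{itemize}
\item[\bf(i)] We have $k_0=O(\log\kappa)$ and $\|\hat x^k-\ox\|\le\sqrt{2\kappa}\,2^{-k}R$ for $k\le k_0$.
\item[\bf(ii)] For every $k\ge k_0$, the direction $d^k$ is the Newton direction, $\tau_k=1$, and
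$$
\|x^{k+1}-\ox\|\le\frac M{2\alpha}\|\hat x^k-\ox\|^2 .
$$
\item[\bf(iii)] For every $\varepsilon>0$, the expected number of oracle calls after which all iterates lie within distance $\varepsilon$ of $\ox$ is
$$
\tO\Big(\Big(\frac{MR}\alpha\Big)^{10/27}\Big)+O\Big(\log\log\Big(4+\frac\alpha{M\varepsilon}\Big)\Big).
$$
\end{itemize}
\end{Theorem}

\begin{proof}
The bound on $k_0$ follows from $Q\le\kappa$. The localization procedure terminates almost surely and ensures that $\|c^k-\ox\|\le R_k$. For $k\le k_0$, estimate \eqref{taylor} gives
$$
\ph(\hat x^k)-\ph(\ox)\le\ph(c^k)-\ph(\ox)\le\tfrac12\alpha\kappa R_k^2+\tfrac M6R_k^3\le\alpha\kappa R_k^2 .
$$
Together with \eqref{growth}, this proves (i). In particular, $\|\hat x^{k_0}-\ox\|\le\alpha/(2M)$.

Let $x$ be any point with $\|x-\ox\|\le\alpha/(2M)$. By \eqref{growth} we have $\nabla^2\ph(x)\succeq\alpha I$, so the algorithm chooses the Newton direction $d$ at $x$. From \eqref{taylor},
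$$
\|x+d-\ox\|\le\frac M{2\alpha}\|x-\ox\|^2\le\frac14\|x-\ox\| ,
$$
and hence $\|d\|\le\alpha/M$. Since $\ip{\nabla\ph(x),d}\le-\alpha\|d\|^2$, it follows that
$$
\ph(x+d)-\ph(x)\le\tfrac12\ip{\nabla\ph(x),d}+\tfrac M6\|d\|^3\le\tfrac13\ip{\nabla\ph(x),d}.
$$
Thus the unit step is accepted, and (ii) follows by induction. It yields
\begin{equation}\label{double}
\|x^{k_0+j}-\ox\|\le\frac{2\alpha}M\,4^{-2^j}\quad\text{for all } j\ge1 .
\end{equation}

The $k_0$ localizations cost at most $2k_0T=\tO(Q^{10/27})$ calls in expectation. It remains to bound the line searches for $k<k_0$. Both choices of direction satisfy $\ip{\nabla\ph(\hat x^k),d^k}\le-\alpha\|d^k\|^2$. By (i), we get $\|d^k\|\le\|\nabla\ph(\hat x^k)\|/\alpha\le\kappa^{O(1)}R$, so $\|\nabla^2\ph\|\le\alpha\kappa^{O(1)}$ on $[\hat x^k,\hat x^k+d^k]$. The Armijo test is therefore passed after $O(\log\kappa)$ halvings. Combining these counts with \eqref{double} proves (iii).
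\end{proof}

\begin{Remark}[\bf on the assumptions and the arithmetic cost]
Unlike \cite[Theorem~5.2]{PT}, the complexity bound uses a global Lipschitz constant of the Hessian and the knowledge of $\alpha$, $M$ and $R$. Convergence need not depend on these data. Allow only $\lceil\log_2(k_0/\nu)\rceil$ trials per localization, and set $c^k:=c^{k-1}$ if all of them fail. With valid constants, a failure has probability at most $\nu$. With arbitrary constants, the method becomes the hybrid gradient--Newton method after iteration $k_0$, so it converges by \cite[Theorem~5.2(i)]{PT}. Apart from oracle calls, the localization procedure solves only cubic Newton subproblems in dimension at most $n+1$ and convex quadratic programs with at most $2T$ constraints.
\end{Remark}

\section{Optimality of the Exponent}\label{sec:lower}

A {\em randomized method} chooses each query, and its final output, as a measurable function of the earlier answers and a random seed. It may know $\alpha$, $M$ and $R$, and its queries are unrestricted.

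The construction below uses Nemirovski's maximum of shifted coordinates \cite{NY}, smoothed in the spirit of \cite{AH,GKNS}, and the random rotation argument of \cite{CDHS20,WS}. The new ingredient is the way in which many such functions are stacked.

We first need a smooth maximum that ignores small entries. Fix an integer $q\ge4$. For $d\le\exp(q)$ and $y\in\R^d$ with $\max_jy_j>0$, let $\Gamma(y)$ be the unique $t>0$ such that
\begin{equation}\label{gauge}
\sum_j(2y_j/t-1)_+^q=1 .
\end{equation}
Say that a $\mathcal C^3$-smooth function $h$ is {\em $K$-regular} at $x$ if $h(x)>0$ and $\|D^ih(x)\|\le q^{O(1)}K^ih(x)$ for $i=1,2,3$. In this case $\|D^i\log h(x)\|\le q^{O(1)}K^i$. The absolute exponents may change from one occurrence to the next.

\begin{Lemma}[\bf a local smooth maximum]\label{smax}
The function $\Gamma$ is $\mathcal C^3$-smooth and has the following properties.
\begin{itemize}
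\item[\bf(i)] It extends to a convex nondecreasing function on $\R^d$, and $\max_jy_j\le\Gamma(y)\le2\max_jy_j$.
\item[\bf(ii)] Entries smaller than $\frac12\max_jy_j$ can be deleted without changing $\Gamma$ near $y$. On a single entry, $\Gamma$ is the identity.
\item[\bf(iii)] Let $h_1,\ldots,h_d$ be $\mathcal C^3$-smooth with $\max_lh_l(x)>0$. If every $h_j$ with $h_j(x)\ge\frac12\max_lh_l(x)$ is $K$-regular at $x$, then so is $\Gamma(h_1,\ldots,h_d)$.
\end{itemize}
\end{Lemma}

\begin{proof}
The function $\Gamma$ is the Minkowski functional of the convex set $\{y\mid\sum_j(2y_j-1)_+^q\le1\}$. Assertions (i) and (ii) follow from this and \eqref{gauge}.

Suppose that $\Gamma(y)=1$ and put $u_j:=(2y_j-1)_+\in[0,1]$. The left side of \eqref{gauge} is $\mathcal C^3$-smooth in $(y,t)$, and its derivative in $t$ is at most $-q\sum_ju_j^{q-1}\le-q$. Its derivatives of order at most three, as multilinear forms for the maximum norm, are $O(q^3\sum_ju_j^{q-3})$. By H\"older's inequality, $\sum_ju_j^{q-3}\le d^{3/q}=O(1)$. Implicit differentiation and homogeneity now show that $\Gamma$ is $\mathcal C^3$-smooth and that, at every $y$ in its domain,
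$$
|D^i\Gamma(y)[s_1,\ldots,s_i]|\le q^{O(1)}\Gamma(y)^{1-i}\|s_1\|_\infty\cdots\|s_i\|_\infty\qquad(i=1,2,3).
$$
Assertion (iii) follows by deleting the small entries and applying the chain rule.
\end{proof}

\begin{Theorem}[\bf lower complexity bound]\label{lower}
There are absolute constants $C$ and $Q_0$ with the following property. Let $Q=MR/\alpha\ge Q_0$ and $n\ge Q^2$. For every randomized method making at most $Q^{10/27}/(\log Q)^C$ oracle calls, there is $\ph\in\mathcal F(\alpha,M,R)$ with $\kappa=O(Q)$ such that, with probability at least $3/4$, the output is farther than $R/26$ from $\ox$.
\end{Theorem}

\begin{proof}
Let $K\ge7$ be an integer to be chosen at the end. In this proof we put
$$
m:=\lfloor K^{3/2}\rfloor,\qquad N:=mK,\qquad\rho:=18\sqrt N,\qquad q:=\lceil\log(3N)\rceil .
$$
Take orthonormal vectors $e_1,\ldots,e_N\in\R^n$, and split the indices into $K$ consecutive blocks of length $m$. If $i$ is the $j$th index of its block, set $z_i(x):=4-j/m-\ip{e_i,x}$. For $b=1,\ldots,K$, define
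$$
Z_b:=\frac1m\log\Gamma\big((\exp(mz_i))_{i\text{ in block }b}\big).
$$
By Lemma~\ref{smax}(i), $Z_b$ exceeds the largest $z_i$ of its block by an amount between $0$ and $(\log2)/m$. It is convex, because its epigraph is given by $\sum_i(2\exp(m(z_i(x)-t))-1)_+^q\le1$.

The function $g(t):=K^{-1}\log(1+\exp(Kt))$ is convex and increasing. It satisfies
$$
t_+\le g(t)\le t_++1/K,\qquad 0<g(t)\le\exp(Kt),\qquad|g^{(i)}|\le K^ig\quad(i=1,2,3).
$$
Let $E$ be $\Gamma$ applied to the following $N+K+1$ convex {\em pieces}:
$$
\gamma_i:=4^{-b}g(z_i)\ \ (i\text{ in block }b),\qquad\pi_b:=8\cdot4^{-b}(Z_b-1),\qquad\pi_0(x):=12\,g\big(\sqrt{1+\|x\|^2}-9\sqrt N\big).
$$
Then $E$ is positive and convex. Fix a smooth function $\chi$ on $[0,\infty)$ such that $\chi(t)=-\log(2-t)$ on $[0,1]$, $\chi'\ge1/2$ everywhere, and $\chi$ is affine on $[2,\infty)$. The hard function is
$$
f(x):=\log E(x)+\chi(\|x\|^2/\rho^2).
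$$
If $\|x\|\ge\rho$, then $\pi_0(x)\ge6\|x\|$, while every other piece is at most $2(3+\|x\|)<3\|x\|$. Thus $E=\pi_0$ near such points, and $f$ is there a strictly increasing function of $\|x\|$. By convexity, $E$ is no larger in the ball $\|x\|\le\rho$ than on its boundary. The same is then true of $f$. We proceed in four claims.

\medskip\noindent{\bf Claim 1.} {\em We have $\|D^if\|\le q^{O(1)}K^i$ on $\R^n$ for $i=2,3$.}

\medskip
The pieces $\gamma_i$ and $\pi_0$ are $K$-regular everywhere. The functions $\exp(mz_i)$ are $m$-regular, so Lemma~\ref{smax}(iii) gives
$$
\|D^iZ_b\|\le q^{O(1)}m^{i-1}\le q^{O(1)}K^i\qquad(i=1,2,3),
$$
where we used $m^2\le K^3$. Suppose that $\pi_b(x)$ is at least half of the largest piece. Then $Z_b(x)>1$, so $z_i(x)\ge1/2$ for some $i$ in block $b$. Hence $\pi_b(x)\ge\gamma_i(x)/2\ge4^{-b}/4$, and $\pi_b$ is $K$-regular at $x$. By Lemma~\ref{smax}(iii), $E$ is $K$-regular everywhere. The second and third derivatives of $\chi(\|x\|^2/\rho^2)$ are $O(1)$, and the claim follows.

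\medskip\noindent{\bf Claim 2.} {\em The function $f$ is strongly quasiconvex with modulus $1/(8\rho^2)$.}

\medskip
By Proposition~\ref{char}, it suffices to verify \eqref{first} with the constant $1/(2\rho^2)$. Let $f(u)\le f(x)$. If $\|x\|>\rho$, then $\|u\|\le\|x\|$ and $\nabla f(x)=\mu x$ with $\mu\ge1/\rho^2$. The inequality follows from $\ip{x,x-u}\ge\frac12\|x-u\|^2$.

If $\|x\|\le\rho$, then also $\|u\|\le\rho$. Put $c:=\exp f(x)$ and $\Phi:=E-c\,(2-\|\cdot\|^2/\rho^2)$. We have
$$
\Phi(x)=0\ge\Phi(u),\qquad\nabla f(x)=\nabla\Phi(x)/E(x),\qquad c/E(x)\ge1/2 .
$$
The convexity of $E$ gives $\ip{\nabla\Phi(x),x-u}\ge c\|x-u\|^2/\rho^2$, as required.

\medskip\noindent{\bf Claim 3.} {\em The minimizer $\bar u$ of $f$ satisfies $\|\bar u\|\le\rho$ and $\ip{e_i,\bar u}\ge2$ for all $i$.}

\medskip
The first assertion follows from the behavior of $f$ outside the ball. At $\tilde u:=6\sum_ie_i$, every piece is at most $12\exp(-2K)$. Since $f(\bar u)\le f(\tilde u)$ and $K\ge7$, we get
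$$
E(\bar u)\le2E(\tilde u)\le48\exp(-2K)<4^{-K}.
$$
As $E\ge\gamma_i\ge4^{-K}(z_i)_+$, this forces $z_i(\bar u)<1$, which proves the claim.

\medskip
Let $f_k$ be obtained from $f$ by deleting every entry that involves some $z_i$ with $i>k$, both inside the $Z_b$ and among the $\gamma_i$, together with the pieces $\pi_b$ of the blocks that become empty. Thus $f_k$ depends only on $e_1,\ldots,e_k$.

\medskip\noindent{\bf Claim 4.} {\em We have $f=f_k$ near every point $x$ such that}
\begin{equation}\label{blind}
\|x\|\ge2\rho\qquad\text{or}\qquad|\ip{e_i,x}|\le\frac1{8m}\ \text{ for all } i\ge k .
\end{equation}

In the first case only $\pi_0$ matters. In the second case, let $b$ be the block of $k$. For $i>k$ in this block, we have $z_k(x)-z_i(x)\ge3/(4m)>(\log2)/m$, so these entries can be deleted from $Z_b$. Also $Z_b(x)\ge z_k(x)\ge23/8$, and hence $\pi_b(x)\ge15\cdot4^{-b}$. For $i>k$ we have $\gamma_i(x)\le5\cdot4^{-b}$. For $b'>b$ we have $Z_{b'}(x)\le4$, so $\pi_{b'}(x)\le6\cdot4^{-b}$. All of these pieces can be deleted by Lemma~\ref{smax}(ii).

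\medskip
Now draw $(e_1,\ldots,e_N)$ uniformly among orthonormal families. Consider a method that makes at most $N/2$ queries, its output being counted as the last one. In an auxiliary run, answer the $k$th query $x_k$ using $f_k$. Then $x_k$ is determined by the seed and $e_1,\ldots,e_{k-1}$. Conditionally on these data, each $e_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension greater than $n-N$. The conditional mean of $\ip{e_i,x_k}^2$ is therefore at most $\|x_k\|^2/(n-N)$. By Markov's inequality, the probability that some $x_k$ violates \eqref{blind} is at most
\begin{equation}\label{prob}
256\,N^2m^2\rho^2/(n-N).
\end{equation}
Outside this event, Claim~4 shows that the auxiliary run coincides with the run on $f$. By Claim~3, the distance from its output to $\bar u$ is then at least $\min\{\rho,\sqrt{N/2}\}>\rho/26$. If \eqref{prob} is at most $1/4$, averaging yields one orthonormal family for which this happens with probability at least $3/4$ over the seed.

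Finally, set $\ph(x):=8\alpha R^2f(\rho(x-x^0)/R)$. By Claims~1--3, this function is strongly quasiconvex with modulus $\alpha$, and its minimizer is within distance $R$ of $x^0$. Its Hessian is Lipschitz with constant at most
$$
\frac\alpha R\,\rho^3q^{O(1)}K^3\le\frac\alpha R\,K^{27/4}(\log K)^{C_1}
$$
for an absolute constant $C_1$. Choose the largest $K$ with $K^{27/4}(\log K)^{C_1}\le Q$. For large $Q$ we then have $\ph\in\mathcal F(\alpha,M,R)$ and $\|\nabla^2\ph\|\le\alpha\rho^2q^{O(1)}K^2\le\alpha Q$. The numerator in \eqref{prob} is $O(K^{21/2})=O(Q^{14/9})$, so \eqref{prob} is at most $1/4$ when $n\ge Q^2$. Since $N\ge K^{5/2}/2$ and $\frac52\cdot\frac4{27}=\frac{10}{27}$, we have $N/2-1\ge Q^{10/27}/(\log Q)^C$ for a suitable $C$.
\end{proof}

\begin{Remark}[\bf on the scope of the lower bound]
Because $\kappa=O(Q)$ for the hard functions, Theorems~\ref{main} and~\ref{lower} differ on them only by a power of $\log Q$ at accuracy $R/26$. Claim~4 asserts equality of functions on a neighborhood. The lower bound therefore persists for every oracle whose answer depends only on the restriction of $\ph$ to an arbitrarily small neighborhood of the query.
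\end{Remark}

\section{Concluding Remarks and Further Research}\label{sec:end}

A suitable approximate step gives the Newton framework of \cite{PT} the optimal dimension-free exponent $10/27$ on strongly quasiconvex functions with Lipschitz Hessians, while preserving its quadratic local convergence. The results concern worst-case oracle complexity. We have not optimized the logarithmic factors or tested the method numerically.

\medskip
Several questions remain open. Randomness enters only through the choice of the anchor, and we do not know whether a deterministic method can attain the same exponent. It would also be useful to remove the logarithmic factors, to adapt to unknown values of $\alpha$ and $M$, and to find the corresponding exponents for methods that use higher derivatives.

\end{document}
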